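# An explicit coarse space for discontinuous virtual element methods with arbitrary jumps between subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-level overlapping additive Schwarz preconditioners for a weighted interior penalty discretization of a planar diffusion problem by discontinuous virtual elements. The coefficient is constant on each of $N$ subdomains. For quasi-monotone coefficients, Calvo and Herrera bounded the condition number by $C(1+\log(H/h))(1+H/\delta)$. We obtain the bound $C(1+H/\delta)$, with no logarithm and no monotonicity assumption. The subdomains may be irregular, provided that their boundaries are uniformly chord-arc and have no subdomain edge much shorter than the subdomain diameter. The coarse space has dimension less than $2N$ and is given by a formula. It consists of powers of the distance to the subdomain vertices, with exponents taken from one matrix of bounded size per vertex. For quasi-monotone coefficients, its discrete harmonic version is the space of Calvo and Herrera. On a triangular partition we show that no coarse space of dimension $O(N)$ improves the order $H/\delta$. On the same partition we find the exact order of the condition number of their method for a coefficient that is not quasi-monotone.

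## 1. Introduction

This paper concerns two-level preconditioners for discontinuous Galerkin (DG) methods built on virtual elements. The model problem is
$$-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$
where $\Omega\subset\mathbb R^2$ is a Lipschitz polygon and $f\in L^2(\Omega)$. The domain is divided into subdomains $\Omega_1,\dots,\Omega_N$, and $\rho$ equals a constant $\rho_i>0$ on $\Omega_i$.

Discontinuous virtual elements go back to Brezzi and Marini [4]. Calvo and Herrera [6] gave a weighted formulation and preconditioned it with the vertex-based coarse space of [5]. Their main result [6, Theorem 4.2] is the condition number estimate
$$\kappa\le C\Big(1+\log\frac Hh\Big)\Big(1+\frac H\delta\Big), \tag{1.2}$$
where $H$, $h$ and $\delta$ are the subdomain diameter, the mesh size and the overlap. It requires $\rho$ to be quasi-monotone in the sense of [11]. They showed that a lemma in their proof fails for a checkerboard coefficient, and they left open the analysis of a discontinuous vertex space.

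Overlapping Schwarz methods for DG discretizations were studied in [12], and with irregular subdomains in [7]. For conforming elements on irregular subdomains, (1.2) is due to Dohrmann and Widlund [9]; see [5] for virtual elements and [2] for a high-order estimate with two logarithms. Logarithms also occur in the methods for large jumps in [1, 20]. The uniform estimates of [19] assume local quasi-monotonicity, and Oswald [21] showed that the standard multilevel preconditioner deteriorates without it. Coefficient-independent bounds without logarithms are known for coarse spaces computed from local problems on the fine mesh. These are eigenvalue problems in [13, 24] and constrained minimization problems in [22]. The space proposed here needs no such computation, and its dimension is known in advance.

Under the mesh and subdomain assumptions of Section 2, our contributions are the following.

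(i) We construct an explicit coarse space, of dimension less than $2N$, for which $\kappa\le C(1+H/\delta)$ for all values $\rho_1,\dots,\rho_N>0$.

(ii) We remove the logarithm from (1.2) for the preconditioner of [6] itself, when discrete harmonic extensions are used. We also bound the condition number of that preconditioner for coefficients that are not quasi-monotone.

(iii) We prove matching lower bounds on a triangular partition. There, for a coefficient of contrast $M$, the condition number of the method of [6] has exact order $(H/\delta)\big(\sqrt M+M/(1+\log(H/h))\big)$.

(iv) We answer the question on the discontinuous vertex space, for the Galerkin coarse solver and harmonic extensions. It satisfies $\kappa\le C(1+H/\delta)$ for quasi-monotone coefficients, but for general coefficients it does not satisfy (1.2).

Several ingredients are borrowed. The small matrix pencil that we attach to a vertex appears in [6, Lemma 5.1], where it controls a nodal average. The power functions are modelled on Kellogg's singular solutions [18]. Taking one function for each local maximum of $\rho$ parallels the use of one function per highly conducting region in [13]. The main new step is Lemma 5.5. It uses the pencil on all circles around a vertex at once, and it replaces the discrete Sobolev inequality.

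Sections 2 and 3 fix the assumptions and the discretization. Section 4 defines the preconditioner and states the main theorem, which is proved in Section 5. Section 6 contains the lower bounds and Section 7 some final remarks.

## 2. Discontinuous Galerkin methods

### 2.1. Notation and assumptions

Let $\mathcal T_h$ be a polygonal mesh of $\Omega$, and let $h_E$ be the diameter of $E\in\mathcal T_h$. A hanging node counts as a node of every element on whose boundary it lies. The *fine edges* $e$ are the segments between consecutive nodes of an element. The disc with centre $x$ and radius $r$ is $\mathbb D(x,r)$.

Each subdomain $\Omega_i$ is a union of elements and has diameter $H_i$. A *vertex* is a point common to at least three of the sets $\overline\Omega_1,\dots,\overline\Omega_N,\mathbb R^2\setminus\Omega$. The vertices divide $\partial\Omega_i$ into closed arcs, called the *edges* $F$ of $\Omega_i$. An edge either separates two subdomains or lies on $\partial\Omega$. The overlapping subdomains $\Omega_i'\supset\Omega_i$ are also unions of elements.

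We assume the following, with fixed constants $c$ and $C$.

**A1.** Every element $E$ is star-shaped with respect to a disc of radius $ch_E$, and its nodes are at least $ch_E$ apart. Elements that touch have comparable diameters.

**A2.** Each $\partial\Omega_i$ is a Jordan curve. Any two of its points $x,y$ are joined by a subarc of diameter at most $C|x-y|$.

**A3.** The length of $\partial\Omega_i\cap\mathbb D(x,r)$ is at most $Cr$ for all $x$ and $r$.

**A4.** Every edge of $\Omega_i$ has two endpoints, which are at least $cH_i$ apart.

**A5.** There are numbers $0<\delta_i\le H_i$, comparable for subdomains that touch, with $h_E\le C\delta_i$ for $E\subset\Omega_i$. The set $\Omega_i'$ contains every element at distance less than $\delta_i$ from $\Omega_i$, and it lies in the union of the subdomains that touch $\Omega_i$.

We put $H/\delta=\max_iH_i/\delta_i$. The notation $a\lesssim b$ means that $a\le Cb$ with a constant depending only on A1–A5 and on the stabilization and penalty parameters of Section 3. We write $a\approx b$ if $a\lesssim b\lesssim a$.

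**Remark 2.1.** Assumption A1 collects the mesh assumptions of [6]. That paper lists no hypotheses on the shape of the subdomains. It imports estimates from [5] and uses that the overlap region has area $O(\delta_iH_i)$. Our A2 says that $\Omega_i$ is a uniform domain, as in [9]. Assumption A3 is a local form of the area bound; see Remark 5.9. Together, A2 and A3 say that $\partial\Omega_i$ is a chord-arc curve, which allows staircase boundaries. Assumption A4 excludes very short edges.

We use three classical consequences of A2; see [14] and [16, Theorems 2 and 4].

- The area satisfies $|\Omega_i|\approx H_i^2$.
- Any $x,y\in\overline\Omega_i$ are joined in $\overline\Omega_i$ by a path of length $\lesssim|x-y|$.
- Every $\chi\in H^1(\Omega_i)$ has an extension $U\in H^1_{\rm loc}(\mathbb R^2)$ with
$$\|\nabla U\|_{L^2(\mathbb R^2)}\lesssim\|\nabla\chi\|_{L^2(\Omega_i)}. \tag{2.1}$$

A subarc of $\partial\Omega_i$ that leads from a vertex $p$ to another vertex, or to an edge not ending at $p$, contains a whole edge. Hence A2 and A4 give
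$$|p-q|\gtrsim H_i,\qquad \operatorname{dist}(p,F)\gtrsim H_i \tag{2.2}$$
for vertices $p\ne q$ of $\Omega_i$ and edges $F\not\ni p$ of $\Omega_i$. In particular, $\Omega_i$ has a bounded number of edges. By A1, a bounded number of elements, and hence of subdomains, meet at a point. By A4, subdomains that touch have comparable diameters.

### 2.2. Jumps and broken norms

On a fine edge $e$ between elements with coefficients $\rho^+$ and $\rho^-$, set $[v]=v^+-v^-$ and $\rho_e=2\rho^+\rho^-/(\rho^++\rho^-)$. Then
$$\min\{\rho^+,\rho^-\}\le\rho_e\le2\min\{\rho^+,\rho^-\}. \tag{2.3}$$
On $\partial\Omega$ set $[v]=v^+$ and $\rho_e=\rho^+$. The value of $\rho_e$ is the same for all $e$ in a subdomain edge $F$, and we call it $\rho_F$. Define
$$|v|_i^2=\sum_{E\subset\Omega_i}|v|_{H^1(E)}^2+\sum_{e\text{ inside }\Omega_i}\frac{\|[v]\|^2_{L^2(e)}}{|e|},\qquad |v|_F^2=\sum_{e\subset F}\frac{\|[v]\|^2_{L^2(e)}}{|e|}.$$
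The weighted DG norm is
$$\|v\|_{1,h}^2=\sum_i\rho_i|v|_i^2+\sum_F\rho_F|v|_F^2 .$$

## 3. Discontinuous virtual methods

Let $V^E$ be the space of harmonic functions in $H^1(E)$ whose trace is continuous and linear on each fine edge, and let $V_h=\prod_EV^E$. A function in $V_h$ has one degree of freedom for each pair $(E,x)$, where $x$ is a node of $E$. The nodal interpolant is denoted by $I^h$.

By the maximum principle, $v\in V^E$ attains its extrema at nodes. If $\operatorname{osc}_Ev$ is the difference of these extrema, then
$$|v|_{H^1(E)}\approx\operatorname{osc}_Ev. \tag{3.1}$$
This is the standard norm equivalence under A1; see, e.g., [8]. We also use that $|e|^{-1}\|[v]\|_{L^2(e)}^2\approx\max_e|[v]|^2$, because $[v]$ is linear on $e$.

Let $\Pi$ be the elementwise elliptic projection onto linear polynomials. Let $S^E$ be a symmetric form with $S^E(v,v)\approx\rho_E|v|^2_{H^1(E)}$ on the kernel of $\Pi$. The bilinear form of [6] is
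$$
\begin{aligned}
B_h(u,v)={}&\sum_E\Big(\rho_E(\nabla\Pi u,\nabla\Pi v)_E+S^E(u-\Pi u,v-\Pi v)\Big)\\
&+\sum_e\rho_e\int_e\Big(\frac{\gamma_h}{|e|}[u][v]-\{\partial_n\Pi u\}[v]-\{\partial_n\Pi v\}[u]\Big).
\end{aligned}
$$
Here $\{\cdot\}$ is the arithmetic mean of the two traces, or the only trace on $\partial\Omega$, and $n$ points out of the element marked $+$. We fix a sufficiently large penalty $\gamma_h$. Then
$$B_h(v,v)\approx\|v\|_{1,h}^2\qquad\text{for all }v\in V_h \tag{3.2}$$
and all $\rho$ [6, Lemmas 3.2 and 3.3]. This follows from (2.3), the trace inequality for linear polynomials and Young's inequality. It is the only property of $B_h$ that we use. The stiffness matrix is denoted by $B$.

## 4. Two-level overlapping Schwarz methods

### 4.1. Vertex modes

For a vertex $p$, let $I_p$ index the subdomains that contain $p$ in their closure, and let $m_p=|I_p|$. Let $\mathcal F_p$ be the set of edges ending at $p$. These edges link the subdomains in a cycle with $m_p\ge3$ if $p\in\Omega$. They link them in a chain with $m_p\ge2$ if $p\in\partial\Omega$. Each subdomain in $I_p$ has exactly two edges in $\mathcal F_p$.

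For $\xi\in\mathbb R^{I_p}$ and an edge $F\in\mathcal F_p$ between $\Omega_i$ and $\Omega_j$, put
$$[\xi]_F=\xi_i-\xi_j,\qquad \xi_F=\frac{\rho_i\xi_i+\rho_j\xi_j}{\rho_i+\rho_j}.$$
If $F\subset\partial\Omega_i\cap\partial\Omega$, put $[\xi]_F=\xi_i$ and $\xi_F=0$. Define symmetric matrices $D_p$ and $L_p$ by
$$|\xi|_D^2=\xi^TD_p\xi=\sum_{i\in I_p}\rho_i\xi_i^2,\qquad |\xi|_L^2=\xi^TL_p\xi=\sum_{F\in\mathcal F_p}\rho_F[\xi]_F^2 .$$
Let $\lambda_{p,1}\le\dots\le\lambda_{p,m_p}$ be the eigenvalues of $L_p\xi=\lambda D_p\xi$, with $D_p$-orthonormal eigenvectors $\xi^{p,k}$. At an interior vertex, $\lambda_{p,1}=0$ and $\xi^{p,1}$ is constant. All other eigenvalues are positive.

A path of successively adjacent subdomains in the cycle or chain is *ascending* if $\rho$ does not decrease along it. Let $\nu_p$ be the smallest size of a set $J\subset I_p$ with the following property: every $i\in I_p$ starts an ascending path that ends in $J$, or at a subdomain having an edge of $\mathcal F_p$ on $\partial\Omega$. Thus $\nu_p$ counts the local maxima of $\rho$ around $p$, where a plateau counts once and maxima attached to $\partial\Omega$ are omitted. The quasi-monotonicity assumption of [6] says that $\nu_p=1$ at interior vertices and $\nu_p=0$ at boundary vertices.

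Let $h_p$ be the largest diameter of an element containing $p$, and set
$$H_p=\max_{i\in I_p}H_i,\qquad \omega_p=1+\log\frac{H_p}{h_p},\qquad r_p(x)=\max\{|x-p|,h_p\}.$$
Finally, define
$$\sigma_p(\lambda)=\min\{\sqrt\lambda,\ \lambda\omega_p\}.$$

### 4.2. Coarse space and extension operators

Choose integers $0\le n_p\le m_p$, with $n_p\ge1$ at interior vertices. Given numbers $c_{p,k}$ for $1\le k\le n_p$, define the vector-valued functions
$$z_p(x)=\sum_{k=1}^{n_p}c_{p,k}\Big(\frac{r_p(x)}{H_p}\Big)^{\sqrt{\lambda_{p,k}}}\,\xi^{p,k}\in\mathbb R^{I_p}. \tag{4.1}$$
We write $z_{p,i}(x)$ for the components of $z_p(x)$, and $z_{p,F}(x)$ for its edge values as defined in Section 4.1.

For an edge $F$ with endpoints $p$ and $q$, we use the profile of [5, 9],
$$\ell_{p,F}(x)=\min\Big\{1,\ \max\Big\{0,\ \frac{(x-q)\cdot(p-q)}{|p-q|^2}\Big\}\Big\}.$$
All that we need is
$$\ell_{p,F}+\ell_{q,F}=1,\qquad 0\le\ell_{p,F}\le1,\qquad \ell_{q,F}(p)=0,\qquad |\nabla\ell_{p,F}|\lesssim H_p^{-1}.$$
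Set
$$g_F=\ell_{p,F}\,z_{p,F}+\ell_{q,F}\,z_{q,F}. \tag{4.2}$$

These edge functions are blended inside $\Omega_i$ by inverse distance weights; compare [23, 10]. With $d_F(x)=\operatorname{dist}(x,F)$, put
$$G_i=\sum_{F\subset\partial\Omega_i}\eta_F\,g_F,\qquad \eta_F=\frac{d_F^{-1}}{\sum_{F'\subset\partial\Omega_i}d_{F'}^{-1}}. \tag{4.3}$$
The function $G_i$ extends continuously to $\overline\Omega_i$ minus its vertices, and it equals $g_F$ on $F$. At a vertex $p$ we set $G_i(p)=z_{p,i}(p)$.

The coarse function $u_0\in V_h$ takes the nodal values of $G_i$ on every element of $\Omega_i$. The *explicit coarse space* $V_0$ consists of all such functions. The values at the vertices determine the $c_{p,k}$, so $\dim V_0=\sum_pn_p$. The basis functions belonging to $p$ are supported in the subdomains around $p$.

The *harmonic coarse space* $V_0^{\mathcal H}$ is obtained as follows. In each $\Omega_i$ we keep the values of $u_0$ on $\partial\Omega_i$. We then minimize the element part of $B_h$ among the functions that are continuous in $\Omega_i$.

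**Remark 4.1.** Take $n_p=1$ at interior vertices and $n_p=0$ on $\partial\Omega$. Then every $z_p$ is a constant multiple of $(1,\dots,1)$, and the coarse functions are continuous. In this case $V_0^{\mathcal H}$ is the continuous reduced space of [6] with discrete harmonic extensions. We call this the *standard choice* of $n_p$.

### 4.3. Local spaces

For $1\le i\le N$, let $V_i\subset V_h$ be spanned by the basis functions of those pairs $(E,x)$ for which all elements containing $x$ lie in $\Omega_i'$. By A5, this includes all nodes with $\operatorname{dist}(x,\Omega_i)<\delta_i$.

### 4.4. Algorithm

Let $R_i^T$ be the matrix of the inclusion of $V_i$ in $V_h$, where the index $0$ refers to the chosen coarse space. We use exact solvers, so that
$$B_{ad}^{-1}=\sum_{i=0}^NR_i^T(R_iBR_i^T)^{-1}R_i,\qquad \kappa=\kappa(B_{ad}^{-1}B).$$

**Theorem 4.2.** *Assume A1–A5, and let $\rho_1,\dots,\rho_N$ be arbitrary positive numbers. Let the coarse space be $V_0$ or $V_0^{\mathcal H}$. There is a constant $C$, independent of $N$, $H$, $h$, $\delta$ and $\rho$, such that the following hold.*

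*(a) For every admissible choice of the $n_p$,*
$$\kappa\le\frac C\sigma\Big(1+\frac H\delta\Big),\qquad \sigma=\min\Big\{1,\ \min_{p:\ n_p<m_p}\sigma_p(\lambda_{p,n_p+1})\Big\}.$$

*(b) If $n_p=\nu_p$ at every vertex, then the coarse space has dimension less than $2N$ and*
$$\kappa\le C\Big(1+\frac H\delta\Big).$$

*(c) If $\rho$ is quasi-monotone, the choice in (b) is the standard one. Hence the bound in (b) holds for the preconditioner of [6] with discrete harmonic extensions.*

## 5. Technical tools

We begin with the vertex matrices. The path argument in the first lemma extends that of [6, Lemma 5.2].

**Lemma 5.1.** *Let $\xi\in\mathbb R^{I_p}$, and let $F\in\mathcal F_p$ be an edge of $\Omega_i$. Then*
$$|\xi|_L\le2|\xi|_D,\qquad \sqrt{\rho_i}\,|\xi_F-\xi_i|\le|\xi|_L. \tag{5.1}$$
*Every eigenvalue satisfies $\lambda\le4$, and hence $\lambda\le2\sigma_p(\lambda)\le4$. Moreover, $\lambda_{p,\nu_p+1}\ge m_p^{-2}$ and $\sum_p\nu_p<2N$.*

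*Proof.* The Cauchy–Schwarz inequality gives $\rho_F(\xi_i-\xi_j)^2\le2(\rho_i\xi_i^2+\rho_j\xi_j^2)$. Each subdomain has two edges in $\mathcal F_p$, so the first inequality follows, and with it $\lambda\le4$. For the second inequality,
$$\rho_i(\xi_F-\xi_i)^2=\frac{\rho_i\rho_j^2}{(\rho_i+\rho_j)^2}[\xi]_F^2\le\rho_F[\xi]_F^2 .$$
For an edge on $\partial\Omega$ the first and last expressions are equal.

Let $J$ be a smallest set in the definition of $\nu_p$, and suppose that $\xi$ vanishes on $J$. Follow the ascending path from $i$, adding the edge on $\partial\Omega$ if the path does not end in $J$. This writes $\xi_i$ as a signed sum of at most $m_p$ jumps $[\xi]_F$ over distinct edges. By (2.3), each of these edges has $\rho_F\ge\rho_i$. Therefore $\rho_i\xi_i^2\le m_p|\xi|_L^2$, and so $|\xi|_D^2\le m_p^2|\xi|_L^2$ on a subspace of codimension $\nu_p$. The Courant–Fischer theorem gives the eigenvalue bound.

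By minimality, $J$ contains no two adjacent subdomains, and it contains neither end of a chain. Thus $\nu_p\le m_p-2$.

Now consider the plane graph formed by the $n_V$ vertices and $n_E$ edges. It has $N+b$ faces, where $b$ is the number of components of $\partial\Omega$. Euler's formula gives $n_E-n_V\le N+b-2$. The degree of $p$ is $m_p$ in the interior and $m_p+1$ on $\partial\Omega$, and there are at least $2b$ boundary vertices. Hence
$$\sum_p(m_p-2)\le2(n_E-n_V)-2b\le2N-4.\qquad\square$$

**Lemma 5.2.** *(a) For distinct edges $F,F'$ of $\Omega_i$ and $x\in\overline\Omega_i$,*
$$d_F(x)+d_{F'}(x)\gtrsim\min\{H_i,\ \operatorname{dist}(x,F\cap F')\},$$
*where the distance to the empty set is infinite.*

*(b) Let $p$ be a vertex of $\Omega_i$ and let $E\subset\Omega_i$. If $p\notin\overline E$, then $\operatorname{dist}(p,E)\gtrsim\max\{h_E,h_p\}$. In all cases, $r_p(x)\approx r_p(y)$ for $x,y\in\overline E$.*

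*Proof.* (a) By A2, the points of $F$ and $F'$ nearest to $x$ are joined by a subarc of diameter $\lesssim d_F(x)+d_{F'}(x)$. This subarc contains either a point of $F\cap F'$ or a whole edge. In the second case we use A4.

(b) Join the nodes of each element to the centre of its disc in A1. This gives a shape-regular conforming triangulation. Consider two continuous piecewise linear functions on it. The first is the hat function of $p$. The second equals one at the triangulation nodes in $\overline E$ and zero at all others. Their gradients are $\lesssim h_p^{-1}$ and $\lesssim h_E^{-1}$, respectively.

If $p\notin\overline E$, both functions change by one between $p$ and any $x\in\overline E$. These two points are joined in $\overline\Omega_i$ by a path of length $\lesssim|x-p|$. This proves the distance bound, and the last claim follows from it. If $p\in\overline E$, then $r_p=h_p$ on $\overline E$. $\square$

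Next we approximate $u\in V_h$ by a continuous function, using nodal averages as in [17]. We average within one subdomain at a time, so the coefficient plays no role.

**Lemma 5.3.** *Let $u\in V_h$. For each $i$ there is a continuous piecewise virtual function $\chi_i$ on $\overline\Omega_i$, with an extension $U_i\in H^1_{\rm loc}(\mathbb R^2)$, such that*
$$\sum_{E\subset\Omega_i}\|u-\chi_i\|^2_{L^\infty(E)}+\|\nabla U_i\|^2_{L^2(\mathbb R^2)}\lesssim|u|_i^2. \tag{5.2}$$
*Let $\mathbb D_i$ be a disc of radius $2H_i$ centred at a point of $\Omega_i$, and let $\bar u_i$ be the mean of $U_i$ over $\mathbb D_i$. Then*
$$\|u-\bar u_i\|^2_{L^2(\Omega_i)}\lesssim H_i^2|u|_i^2. \tag{5.3}$$

*Proof.* At each node $x\in\overline\Omega_i$, let $\chi_i(x)$ be the mean of the values $u|_E(x)$ over the elements $E\subset\Omega_i$ that contain $x$. Since $\partial\Omega_i$ is a Jordan curve, these elements are connected through fine edges that end at $x$ and lie inside $\Omega_i$. Thus $|u|_E(x)-\chi_i(x)|$ is at most the sum of the moduli of the jumps at $x$ across these edges. The maximum principle then bounds the first term of (5.2).

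By (3.1) we obtain $|\chi_i|_{H^1(\Omega_i)}\lesssim|u|_i$, and (2.1) provides $U_i$. Estimate (5.3) follows from (5.2) and the Poincaré inequality on $\mathbb D_i$. $\square$

**Lemma 5.4.** *Fix a constant $C_1$, and let $S_i=\{x\in\Omega_i:\operatorname{dist}(x,\partial\Omega_i)\le C_1\delta_i\}$. For $w\in V_h$,*
$$\|w\|^2_{L^2(S_i)}\lesssim\delta_iH_i\Big(|w|_i^2+H_i^{-2}\|w\|^2_{L^2(\Omega_i)}\Big).$$

*Proof.* We first show that
$$|S_i\cap\mathbb D(y,r)|\lesssim\delta_ir\qquad\text{for all }y\text{ and }r. \tag{5.4}$$
This is clear for $r\le\delta_i$. For $r>\delta_i$, take a maximal $\delta_i$-separated subset of $\partial\Omega_i\cap\mathbb D(y,r+C_1\delta_i)$. The discs of radius $\delta_i/2$ about its points are disjoint, and each contains a part of $\partial\Omega_i$ of length at least $\delta_i/2$. By A3, there are $\lesssim r/\delta_i$ such points. The concentric discs of radius $(C_1+1)\delta_i$ cover $S_i\cap\mathbb D(y,r)$, which proves (5.4).

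Apply Lemma 5.3 to $w$. By [15, Lemma 7.16], for almost every $x\in\mathbb D_i$,
$$|U_i(x)-\bar w_i|\lesssim\int_{\mathbb D_i}\frac{|\nabla U_i(y)|}{|x-y|}\,dy .$$
Let $0<\varepsilon\le1$. We use the Cauchy–Schwarz inequality and $\int_{\mathbb D_i}|x-y|^{\varepsilon-2}dy\lesssim H_i^\varepsilon/\varepsilon$, and then integrate over $S_i$. This gives
$$\|U_i-\bar w_i\|^2_{L^2(S_i)}\lesssim\frac{|w|_i^2}{\varepsilon}\ \sup_{y\in\mathbb D_i}\int_{S_i}\Big(\frac{H_i}{|x-y|}\Big)^{\varepsilon}dx. \tag{5.5}$$
For $\varepsilon=1/2$, summing (5.4) over dyadic annuli bounds the last integral by $C\delta_iH_i$.

Two terms remain. By (5.2) and A5, $\|w-\chi_i\|^2_{L^2(\Omega_i)}\lesssim\delta_i^2|w|_i^2$. By (5.3), $\bar w_i^2\lesssim|w|_i^2+H_i^{-2}\|w\|^2_{L^2(\Omega_i)}$. Since $|S_i|\lesssim\delta_iH_i$, the lemma follows. $\square$

The next lemma measures the energy that $u$ must have if its means differ around a vertex. Put
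$$\|u\|_p^2=\sum_{i\in I_p}\rho_i|u|_i^2+\sum_{F\in\mathcal F_p}\rho_F|u|_F^2,\qquad\text{so that}\qquad\sum_p\|u\|_p^2\lesssim\|u\|^2_{1,h}.$$

**Lemma 5.5.** *Let $u\in V_h$, and expand the vector $\bar u=(\bar u_i)_{i\in I_p}$ as $\bar u=\sum_{k=1}^{m_p}c_{p,k}\,\xi^{p,k}$. Then*
$$\sum_{k=1}^{m_p}\sigma_p(\lambda_{p,k})\,c_{p,k}^2\lesssim\|u\|_p^2 .$$

*Proof.* Let $r_*$ be the smallest distance from $p$ to the other endpoint of an edge in $\mathcal F_p$. Then $H_p\lesssim r_*\le H_i$ for all $i\in I_p$. For $0\le t\le\omega_p$, let $\Sigma_t$ be the circle of radius $r_*\exp(-t)$ about $p$, with angular variable $\varphi$. Define
$$a_i(t)=\frac1{2\pi}\int_{\Sigma_t}U_i\,d\varphi,\qquad o_i(t)=\int_{\Sigma_t}|\partial_\varphi U_i|\,d\varphi .$$
In the variables $(t,\varphi)$ the Dirichlet integral keeps its form. Hence $a_i\in H^1(0,\omega_p)$, and (5.2) gives
$$\int_0^{\omega_p}\big(a_i'^2+o_i^2\big)\,dt\lesssim|u|_i^2,\qquad |a_i(0)-\bar u_i|^2\lesssim|u|_i^2. \tag{5.6}$$
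The second estimate uses the trace inequality on $\mathbb D(p,r_*)\subset\mathbb D_i$ and the Poincaré inequality on $\mathbb D_i$.

*Coupling across an edge.* Let $F\in\mathcal F_p$ separate $\Omega_i$ and $\Omega_j$. For a fine edge $e\subset F$, put $j_e=\max_e|\chi_i-\chi_j|$. By (5.2),
$$\sum_{e\subset F}j_e^2\lesssim|u|_F^2+|u|_i^2+|u|_j^2 .$$
Since $F$ is connected, it meets every circle $\Sigma_t$. For all but finitely many $t$, it does so transversally at an interior point $x_t$ of a fine edge $e(t)$.

For almost every $t$, the restriction of $U_i$ to $\Sigma_t$ is absolutely continuous and agrees with $\chi_i$ on the arcs that lie in $\Omega_i$. The point $x_t$ is an endpoint of such an arc. Thus $|\chi_i(x_t)-a_i(t)|\le o_i(t)$, and the same holds for $j$. With $a=(a_i)_{i\in I_p}$, we obtain
$$|[a(t)]_F|\le o_i(t)+o_j(t)+j_{e(t)} .$$

All the circles have radius $\gtrsim h_p$, so the radius of $\Sigma_t$ is comparable to $r_p(x_t)$. By Lemma 5.2(b), the set of $t$ for which $\Sigma_t$ meets a given fine edge has measure $\lesssim1$. Therefore
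$$\int_0^{\omega_p}[a(t)]_F^2\,dt\lesssim|u|_F^2+|u|_i^2+|u|_j^2 .$$
If $F\subset\partial\Omega$, the same argument applies with the terms of index $j$ omitted. We multiply by $\rho_F$ and use (2.3) and (5.6) to get
$$\int_0^{\omega_p}\big(|a'|_D^2+|a|_L^2\big)\,dt\lesssim\|u\|_p^2. \tag{5.7}$$

*Separation of the modes.* Write $a(t)=\sum_kb_k(t)\,\xi^{p,k}$. The left side of (5.7) equals $\sum_k\int_0^{\omega_p}(b_k'^2+\lambda_{p,k}b_k^2)\,dt$. For $b\in H^1(0,\tau)$ we have
$$b(0)^2\le\frac2\tau\int_0^\tau b^2+2\tau\int_0^\tau b'^2 .$$
For $\lambda>0$, take $\tau=\min\{\lambda^{-1/2},\omega_p\}$. Then $\lambda\tau=\sigma_p(\lambda)$ and $\lambda\tau^2\le1$, so
$$\sigma_p(\lambda)\,b(0)^2\le2\int_0^{\omega_p}(b'^2+\lambda b^2)\,dt .$$
This is trivially true for $\lambda=0$ as well. Hence $\sum_k\sigma_p(\lambda_{p,k})b_k(0)^2\lesssim\|u\|_p^2$.

Finally, (5.6) gives $\sum_k(b_k(0)-c_{p,k})^2=|a(0)-\bar u|_D^2\lesssim\|u\|_p^2$. Since $\sigma_p(\lambda_{p,k})\le2$, the lemma follows. $\square$

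We now show that the functions (4.1) need no more energy than Lemma 5.5 provides.

**Lemma 5.6.** *Let $u\in V_h$, and let $u_0\in V_0$ be defined by the coefficients $c_{p,k}$, $k\le n_p$, of Lemma 5.5. Then*
$$\|u_0\|^2_{1,h}+\sum_i\rho_iH_i^{-2}\|u-u_0\|^2_{L^2(\Omega_i)}\lesssim\sigma^{-1}\|u\|^2_{1,h}. \tag{5.8}$$

*Proof.* Set
$$K_p=\sum_{k\le n_p}\sigma_p(\lambda_{p,k})\,c_{p,k}^2+\sum_{k>n_p}c_{p,k}^2 .$$
The function $\sigma_p$ is increasing, so Lemma 5.5 gives
$$\sum_pK_p\lesssim\sigma^{-1}\|u\|_{1,h}^2. \tag{5.9}$$

*Step 1: the radial functions.* On the closed disc of radius $H_p$ about $p$, put $t_p=\log(H_p/r_p)\ge0$ and $Y_p=|z_p|_L$. Orthogonality of the eigenvectors gives
$$Y_p^2=\sum_{k\le n_p}\lambda_{p,k}\,c_{p,k}^2\exp\big(-2\sqrt{\lambda_{p,k}}\,t_p\big)\le2K_p .$$
Orthogonality also gives
$$\Big|\frac{dz_p}{dr_p}\Big|_D=\frac{Y_p}{r_p},\qquad |z_p-\bar u|_D^2\le2K_p(1+t_p)^2. \tag{5.10}$$
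For the last estimate we used $(1-\exp(-\sqrt\lambda\,t))^2\le\lambda t^2\le2\sigma_p(\lambda)t^2$. In polar coordinates,
$$\int_{\mathbb D(p,H_p)}\frac{Y_p^2}{r_p^2}\,dx=\pi Y_p(p)^2+2\pi\sum_{k\le n_p}c_{p,k}^2\,\lambda_{p,k}\int_0^{\omega_p-1}\exp\big(-2\sqrt{\lambda_{p,k}}\,t\big)\,dt\le4\pi K_p .$$

Fix a subdomain $\Omega_i$. On $\overline\Omega_i$ define
$$\Phi=\sum_{p\in\partial\Omega_i}\Big(\frac{K_p^{1/2}(1+t_p)}{H_p}+\frac{Y_p}{r_p}\Big),$$
where the sum is over the vertices of $\Omega_i$. Then $\int_{\Omega_i}\Phi^2\lesssim\sum_{p\in\partial\Omega_i}K_p$. Lemma 5.2(b) and the bound $\lambda_{p,k}\le4$ show that $\sup_E\Phi\lesssim\inf_E\Phi$ on every element $E\subset\Omega_i$. Consequently,
$$\sum_{E\subset\Omega_i}h_E^2\sup_E\Phi^2\lesssim\sum_{p\in\partial\Omega_i}K_p. \tag{5.11}$$

*Step 2: the edge functions.* Let $F$ be an edge of $\Omega_i$ with endpoints $p$ and $q$. By (5.1) and (5.10), on $\overline\Omega_i$ we have
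$$\sqrt{\rho_i}\,\big(|z_{p,i}-\bar u_i|+|z_{p,F}-\bar u_i|\big)\lesssim H_i\Phi,\qquad \sqrt{\rho_i}\,|z_{p,F}-z_{p,i}|\le r_p\Phi,\qquad \sqrt{\rho_i}\,|\nabla z_{p,F}|\le3\Phi .$$
The same estimates hold for $q$. Formula (4.2) can be written in the two forms
$$
\begin{aligned}
g_F-\bar u_i&=\ell_{p,F}(z_{p,F}-\bar u_i)+\ell_{q,F}(z_{q,F}-\bar u_i),\\
g_F-z_{p,i}&=(z_{p,F}-z_{p,i})+\ell_{q,F}(z_{q,F}-z_{p,F}).
\end{aligned}
$$
Since $\ell_{q,F}(x)\lesssim|x-p|/H_i$, it follows that
$$\sqrt{\rho_i}\,|g_F-\bar u_i|\lesssim H_i\Phi,\qquad \sqrt{\rho_i}\,|\nabla g_F|\lesssim\Phi,\qquad \sqrt{\rho_i}\,|g_F-z_{p,i}|\lesssim r_p\Phi. \tag{5.12}$$
Away from the vertices $G_i$ is a convex combination of the $g_F$, and at a vertex $p$ it equals $z_{p,i}(p)$. Hence
$$\sqrt{\rho_i}\,|G_i-\bar u_i|\lesssim H_i\Phi\qquad\text{on }\overline\Omega_i. \tag{5.13}$$

*Step 3: oscillation on the elements.* We claim that
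$$\sqrt{\rho_i}\,\operatorname{osc}_Eu_0\lesssim h_E\sup_E\Phi\qquad\text{for all }E\subset\Omega_i. \tag{5.14}$$

Suppose first that $\overline E$ contains no vertex. Differentiating (4.3) gives, almost everywhere,
$$\nabla G_i=\sum_F\eta_F\nabla g_F+\sum_{\{F,F'\}}\eta_F\eta_{F'}(g_F-g_{F'})\Big(\frac{\nabla d_{F'}}{d_{F'}}-\frac{\nabla d_F}{d_F}\Big),$$
where the second sum runs over unordered pairs of distinct edges. We have $\eta_F\le d_{F'}/(d_F+d_{F'})$, and likewise for $\eta_{F'}$. So each term of the second sum has modulus at most $|g_F-g_{F'}|/(d_F+d_{F'})$.

By (5.12), $\sqrt{\rho_i}\,|g_F-g_{F'}|\lesssim H_i\Phi$. If $p\in F\cap F'$, then also $\sqrt{\rho_i}\,|g_F-g_{F'}|\lesssim r_p\Phi$, and $r_p(x)\lesssim|x-p|$ on $E$ by Lemma 5.2(b). Lemma 5.2(a) therefore gives $\sqrt{\rho_i}\,|\nabla G_i|\lesssim\Phi$ on $E$. As $E$ is star-shaped, (5.14) follows.

Suppose next that $\overline E$ contains a vertex $p$. Then $z_{p,i}$ is constant on $\overline E$, and $r_p=h_p\approx h_E$ there. It is therefore enough to prove
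$$\sqrt{\rho_i}\,|G_i-z_{p,i}|\lesssim r_p\Phi\qquad\text{on }\overline\Omega_i .$$
At $p$ the left side vanishes. Where $|x-p|\ge c'H_i$, for a fixed $c'>0$, the estimate follows from (5.13) and Step 2.

Let $0<|x-p|<c'H_i$, with $c'$ small. By (2.2), $x$ is not a vertex, and every edge $F\not\ni p$ has $d_F(x)\gtrsim H_i$. Such an edge has $\eta_F(x)\lesssim|x-p|/H_i$. Now write $G_i-z_{p,i}=\sum_F\eta_F(g_F-z_{p,i})$. For the edges ending at $p$ we use the last estimate in (5.12). For the others we use $\sqrt{\rho_i}\,|g_F-z_{p,i}|\lesssim H_i\Phi$ together with the bound on $\eta_F$. This proves (5.14).

*Step 4: summation.* The function $u_0$ is continuous in $\Omega_i$. By (3.1), (5.14) and (5.11), and by (5.13) with the maximum principle,
$$\rho_i|u_0|_i^2+\rho_iH_i^{-2}\|u_0-\bar u_i\|^2_{L^2(\Omega_i)}\lesssim\sum_{p\in\partial\Omega_i}K_p .$$
At a node of $F$ that is not a vertex, $u_0$ equals $g_F$ from both sides, and $g_F=0$ if $F\subset\partial\Omega$. So the jump of $u_0$ across $F$ vanishes at every node except the endpoints. At an endpoint $p$ it equals $[z_p(p)]_F$. Thus
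$$\sum_F\rho_F|u_0|_F^2\lesssim\sum_pY_p(p)^2\le2\sum_pK_p .$$
Estimates (5.9) and (5.3) complete the proof. $\square$

**Lemma 5.7 (stable decomposition).** *Every $u\in V_h$ can be written as $u=\sum_{i=0}^Nu_i$, with $u_0$ in the coarse space and $u_i\in V_i$, such that*
$$\sum_{i=0}^N\|u_i\|_{1,h}^2\lesssim\sigma^{-1}\Big(1+\frac H\delta\Big)\|u\|^2_{1,h}.$$

*Proof.* Consider first the explicit space $V_0$. Take $u_0$ from Lemma 5.6 and put $w=u-u_0$. Define
$$\hat\theta_j(x)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(x,\Omega_j)}{\delta_j}\Big\},\qquad \theta_j=\frac{\hat\theta_j}{\sum_k\hat\theta_k},\qquad u_j=I^h(\theta_jw).$$
The denominator is at least one. We have $u_j\in V_j$ and $\sum_{j\ge1}u_j=w$.

By A5, $\theta_j$ vanishes at the nodes of $\overline\Omega_i$ unless $\Omega_j$ touches $\Omega_i$. On an element $E\subset\Omega_i$, the nodal values of $\theta_j$ differ by $\lesssim\min\{1,h_E/\delta_i\}$. If $C_1$ is large enough, they all coincide unless $E\subset S_i$. Also, $\max_E|w|\lesssim\operatorname{osc}_Ew+h_E^{-1}\|w\|_{L^2(E)}$. Hence (3.1) gives
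$$|u_j|^2_{H^1(E)}\lesssim|w|^2_{H^1(E)}+\delta_i^{-2}\|w\|^2_{L^2(E\cap S_i)}.$$
At the endpoints of a fine edge, $[u_j]=\theta_j[w]$. Since $\sum_j\theta_j^2\le1$, we get $\sum_j\|[u_j]\|^2_{L^2(e)}\lesssim\|[w]\|^2_{L^2(e)}$, as in [6, Lemma 5.7].

Summing these estimates and applying Lemma 5.4, we find
$$\sum_{j=1}^N\|u_j\|^2_{1,h}\lesssim\Big(1+\frac H\delta\Big)\Big(\|w\|^2_{1,h}+\sum_i\rho_iH_i^{-2}\|w\|^2_{L^2(\Omega_i)}\Big).$$
The claim for $V_0$ now follows from (5.8).

For $V_0^{\mathcal H}$, let $u_0^{\mathcal H}$ be the harmonic version of $u_0$. It has the same jumps as $u_0$, and $|u_0^{\mathcal H}|_i\lesssim|u_0|_i$ by minimality. Let $v_i$ be the restriction of $u_0-u_0^{\mathcal H}$ to $\Omega_i$, extended by zero. Then $v_i$ belongs to $V_i$, has no jumps, and satisfies $\|v_i\|^2_{1,h}\lesssim\rho_i|u_0|_i^2$. We replace $u_0$ by $u_0^{\mathcal H}$ and $u_i$ by $u_i+v_i$. $\square$

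*Proof of Theorem 4.2.* With exact solvers, the operator $P_{ad}=B_{ad}^{-1}B$ satisfies
$$B_h(P_{ad}^{-1}u,u)=\min\sum_{i=0}^NB_h(u_i,u_i),$$
where the minimum is over all decompositions $u=\sum_iu_i$; see [25, Lemma 2.5]. Lemma 5.7 and (3.2) give $\lambda_{\min}(P_{ad})\gtrsim\sigma(1+H/\delta)^{-1}$.

By A5, only a bounded number of local spaces contribute on each element and each fine edge. Hence $\|\sum_iu_i\|_{1,h}^2\lesssim\sum_i\|u_i\|^2_{1,h}$ for every decomposition, and $\lambda_{\max}(P_{ad})\lesssim1$. This proves (a).

If $n_p=\nu_p$, Lemma 5.1 gives the bound on the dimension. Since $\omega_p\ge1$, it also gives $\sigma\ge\min_pm_p^{-2}\gtrsim1$. This proves (b). Part (c) follows from Remark 4.1. $\square$

**Remark 5.8 (other extensions).** Let $\rho$ be quasi-monotone, make the standard choice, and normalize the basis functions to equal one at their vertex. Suppose that their interface values are extended by another linear rule. We require that it produce continuous functions, reproduce constants, and give each basis function a squared $H^1(\Omega_i)$ seminorm of at most $\Lambda$. Then $\kappa\lesssim\Lambda+H/\delta$.

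Indeed, $\rho_i|u_0(p)-\bar u_i|^2\le K_p$ at every vertex of $\Omega_i$, and $u_0(p)=0$ on $\partial\Omega$. So the new extension has energy $\lesssim\Lambda\sum_{p\in\partial\Omega_i}K_p$ in $\Omega_i$, and the last paragraph of the proof of Lemma 5.7 applies. This covers the polynomial extensions of [5, 6] in terms of their $\Lambda$, which we do not estimate here. The extension (4.3) also avoids subdomain solves, and it needs no such hypothesis.

**Remark 5.9 (a weaker condition on the boundary).** Assumption A3 was used only in Lemma 5.4. Suppose instead that $|S_i|\lesssim\delta_iH_i$, as in [6]. Comparison with a disc of the same area bounds the integral in (5.5) by $C\delta_iH_i(H_i/\delta_i)^{\varepsilon/2}$. Taking $\varepsilon=(1+\log(H_i/\delta_i))^{-1}$ proves Theorem 4.2 with an extra factor $1+\log(H/\delta)$. This bound is still independent of $h$, and in part (b) it is independent of $\rho$.

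**Remark 5.10 (higher order).** Theorem 4.2 holds, with the same coarse space, for discontinuous virtual elements of any fixed order $k$, defined by $\Delta v\in\mathcal P_{k-2}(E)$, and any symmetric form satisfying (3.2). The local space must be supported in $\Omega_i'$ and must contain $V_i$ and all functions supported in $\Omega_i$. The constant then depends on $k$.

To see this, note that the trace, Poincaré and one-dimensional inverse inequalities give $\operatorname{osc}_{\partial E}u\lesssim|u|_{H^1(E)}$. By (3.1) and (2.3), the restrictions of $u-I^hu$ to the elements have squared DG norms that sum to $\lesssim\|u\|^2_{1,h}$. We assign these restrictions to the local spaces and apply Lemma 5.7 to $I^hu$.

## 6. Sharpness of the bounds

In this section $\Omega=(-nH,nH)^2$ with $n\ge2$. We divide $\Omega$ into squares of side $H$ and cut each square along its diagonal of slope one. The resulting $N=8n^2$ triangles are the subdomains. The fine mesh is built in the same way from squares of side $h$, with $H/h$ an integer. The set $\Omega_i'$ is the union of the elements at distance less than $\delta$ from $\Omega_i$, where $h\le\delta\le H/24$. Assumptions A1–A5 hold with absolute constants.

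Let $Q_+=(0,H)^2$ and $Q_-=-Q_+$. We take $\rho=M\ge1$ on $Q_+\cup Q_-$ and $\rho=1$ elsewhere, and we write $\omega=1+\log(H/h)$.

For the classical coarse space, the sharpness of the factor $H/\delta$ is due to Brenner [3]. Part (a) below allows an arbitrary coarse space.

**Theorem 6.1.** *In this setting, with exact Galerkin solvers, the following hold.*

*(a) If $M=1$ and $m\ge1$ is an integer, every coarse space of dimension at most $mN$ gives $\kappa\gtrsim H/(m\delta)$.*

*(b) For the standard choice of the $n_p$, both $V_0$ and $V_0^{\mathcal H}$ give*
$$\kappa\approx\frac H\delta\Big(\sqrt M+\frac M\omega\Big).$$

*(c) If $M\ge\delta/h$, every coarse space of functions that are linear on each subdomain, continuous or not, gives $\kappa\gtrsim H/(h\omega)$.*

*Proof.* For a linear functional $\mu$ on $V_h$ and a subspace $W$, let $\|\mu\|_W=\sup_{0\neq v\in W}\mu(v)/B_h(v,v)^{1/2}$. Denote the coarse space by $W_0$. Then
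$$\mu^TB^{-1}\mu=\|\mu\|^2_{V_h},\qquad \mu^TB_{ad}^{-1}\mu=\|\mu\|_{W_0}^2+\sum_{i=1}^N\|\mu\|^2_{V_i}.$$
Since $\lambda_{\max}(P_{ad})\ge1$, we have
$$\kappa\ge\frac{\|\mu\|^2_{V_h}}{\|\mu\|_{W_0}^2+\sum_{i=1}^N\|\mu\|^2_{V_i}}. \tag{6.1}$$

Let $\Gamma_Q$ be the middle half of the diagonal of a coarse square $Q$, and let $\rho_Q$ be the value of $\rho$ on $Q$. A function $v\in V_i$ vanishes at distance more than $3\delta$ from $\Omega_i$. So $\{v\}=0$ on $\Gamma_Q$ unless $\Omega_i\subset Q$. In that case we claim that
$$\|\{v\}\|^2_{L^2(\Gamma_Q)}\lesssim\delta\,\rho_Q^{-1}\|v\|^2_{1,h}. \tag{6.2}$$
From a point of $\Gamma_Q$, follow the horizontal segment of length $5\delta$ that leads away from $\Omega_i$. It stays in $Q$, it meets $\lesssim\delta/h$ fine edges, and $v$ vanishes at its far end. Thus the square of either trace of $v$ is $\lesssim\delta\int|\nabla v|^2+(\delta/h)\sum|[v]|^2$, where the integral and the sum are taken along the segment. Integrating over $\Gamma_Q$ gives (6.2).

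(a) Divide each of the $N/2$ segments $\Gamma_Q$ into $3m$ pieces of equal length $l\approx H/m$. If $h\ge l/100$, the claim follows from $\kappa\ge1$ and $\delta\ge h$. So assume that $h<l/100$.

There are more than $mN$ pieces. Hence there is a function $g\ne0$, equal to a constant $g_j$ on the $j$th piece, such that $\mu(v)=\int g\{v\}\,ds$ vanishes on $W_0$. By (6.2), the denominator in (6.1) is $\lesssim\delta\|g\|_{L^2}^2$.

Let $\beta_j$ be the interpolant of the radial tent function of height one and radius $l/4$ centred at the midpoint of the $j$th piece. These functions have disjoint supports and bounded energy. For $v=\sum_jg_j\beta_j$ we get $\mu(v)\gtrsim\|g\|^2_{L^2}$ and $\|v\|_{1,h}^2\lesssim\|g\|^2_{L^2}/l$. Therefore $\|\mu\|^2_{V_h}\gtrsim l\|g\|^2_{L^2}$, and $\kappa\gtrsim l/\delta$.

(b) The coefficient is quasi-monotone at every vertex except the origin. At the origin, six subdomains meet, with coefficients $(M,M,1,M,M,1)$. There $D_p\le MI$, and $L_p$ dominates the Laplacian of the six-cycle, whose second eigenvalue is $1$. Hence $\lambda_{p,2}\ge1/M$, and Theorem 4.2(a) with Lemma 5.1 gives the upper bound.

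For the lower bound, fix a bounded odd function $g$ supported in $1/4\le|\tau|\le3/4$, with $\int_0^1g\,d\tau=1$ and $\int_0^1\tau g\,d\tau=0$. Put
$$\mu(v)=\int_{-1}^1g(\tau)\,\{v\}(\tau H,\tau H)\,d\tau .$$
If $\{v\}=a_\pm+b_\pm\tau$ for $\pm\tau>0$, then $\mu(v)=a_+-a_-$. In particular, $\mu$ vanishes on the coarse space. Only four local spaces contribute to (6.1), and (6.2) gives
$$\sum_{i=1}^N\|\mu\|^2_{V_i}\lesssim\frac{\delta}{HM}. \tag{6.3}$$

We now build a test function. Let $\alpha=M^{-1/2}$ and
$$\psi(r)=\min\Big\{1,\Big(\frac{4\max\{r,h\}}H\Big)^\alpha\Big\},\qquad \Theta(x)=\frac{x_1+x_2}{|x_1|+|x_2|}.$$
Let $\zeta$ be a cut-off function that equals one on $[-H,H]^2$, vanishes outside $(-2H,2H)^2$, and satisfies $|\nabla\zeta|\lesssim1/H$. Define $v\in V_h$ by the values $\zeta(x)\psi(|x|)\Theta(x)$ at the nodes $x\ne0$. At the origin, take $\pm\psi(0)$ in the elements of $Q_\pm$ and zero in the other two elements. Then $v=\pm1$ on $\Gamma_{Q_\pm}$, so $\mu(v)=2$.

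Put $r=\max\{|x|,h\}$. On $Q_\pm$ we have $\zeta\Theta=\pm1$, and so $|\nabla v|\lesssim\alpha\psi(r)/r$. Elsewhere $|\nabla v|\lesssim\psi(r)/r$, and $v=0$ for $|x|\ge3H$. The only jumps are on four fine edges at the origin, where $\rho_e\le2$. Since $M\alpha^2=1$,
$$\|v\|^2_{1,h}\lesssim1+\int_h^{3H}\psi(r)^2\,\frac{dr}r\lesssim\min\{\omega,\sqrt M\}.$$
Thus
$$\|\mu\|^2_{V_h}\gtrsim\frac1{\min\{\omega,\sqrt M\}}. \tag{6.4}$$
Inserting (6.3) and (6.4) in (6.1) proves the lower bound.

(c) Use the same functional $\mu$. If $v$ is linear on each subdomain, then $|\mu(v)|=|a_+-a_-|$ is at most the sum of the moduli of the six jumps of $v$ at the origin. Each jump is linear along its subdomain edge, and $\rho_e\ge1$. A jump of size $s$ at the origin therefore contributes $\gtrsim(H/h)s^2$ to $\|v\|^2_{1,h}$. Hence $\|\mu\|^2_{W_0}\lesssim h/H$.

For $M\ge\delta/h$, the sum in (6.3) is also $\lesssim h/H$. The claim follows from (6.1) and (6.4). $\square$

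**Remark 6.2.** Consider the discontinuous reduced space of [6, Remark 4.1], with harmonic extensions and the Galerkin coarse solver. It contains the continuous space, and enlarging the coarse space preserves Lemma 5.7. Under A1–A5 it therefore satisfies $\kappa\lesssim1+H/\delta$ for quasi-monotone coefficients.

In the present example its functions are linear on each subdomain. Fix $H/\delta$, take $M=\delta/h$, and let $h\to0$. Theorem 6.1(c) then shows that this space does not satisfy (1.2). In contrast, Theorem 4.2(b) gives $\kappa\lesssim H/\delta$ for all $M$ and $h$, with at most one function added to the continuous space.

## 7. Conclusions and final remarks

Under A1–A5, both the logarithm and the quasi-monotonicity assumption can be removed from (1.2). It suffices to use one coarse function for each local maximum of the coefficient around a vertex. These functions behave like $r^{\sqrt\lambda}$, where $\lambda$ is an eigenvalue of the vertex pencil. Lemmas 5.5 and 5.6 show that the energy of such a mode is governed by $\min\{\sqrt\lambda,\lambda\omega_p\}$. For the local spaces considered here, the resulting order $H/\delta$ cannot be improved in general by a coarse space of dimension $O(N)$.

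Three matters remain open. Graph partitioners can produce very short subdomain edges, which A4 excludes; several nearby vertices should then presumably be treated as one. In three dimensions, quasi-monotonicity can also fail along subdomain edges, and our argument with circles does not apply directly. Finally, our results are theoretical, and the size of the constants has not been examined numerically.
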